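\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tcolorbox}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Circulation Threshold: Retraining Attains the Optimal\\ Error Neighborhood for Every Performative Response}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In performative prediction (PP), deploying a model changes the distribution of its data. For smooth non-convex losses, known methods approach a stationary performatively stable (SPS) solution only up to an error neighborhood. We determine, for each response separately, how much of this neighborhood is unavoidable. The answer is the \emph{circulation} $\kappa$, the largest work per unit length done by the mean retraining gradient along a closed curve. With any positive weight decay, ordinary retraining, including single-sample SGD, brings this gradient arbitrarily close to norm $\kappa$ in a dimension-free number of steps. Conversely, fix \emph{any} performative problem and any accuracy below its circulation. After adding a smooth non-performative loss term with $d$ extra parameters, every randomized algorithm needs $e^{\Omega(d)}$ queries to reach that accuracy, although the response is known and an exact SPS solution exists. We also determine the cost of approaching the threshold. In a population of $n$ units, accuracy $\kappa+\xi$ takes $\widetilde\Theta(\min\{n\xi^{-2},\xi^{-3}\})$ observations, so the $\sqrt n$ rate of variance reduction is lost at high accuracy.
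\end{abstract}

\section{Introduction}

A predictive model that acts on people also changes them. Loan applicants adjust their profiles, and users who are served badly leave. The next model is then trained on data that the previous one helped to produce.

\citet{perdomo} formalized this feedback as performative prediction (PP). A model $\theta$ induces a distribution $\D(\theta)$. The decoupled risk, the performative risk and the mean retraining gradient are
\[
\J(\theta;\theta')=\E_{z\sim\D(\theta')}\ell(z;\theta),\qquad
\V(\theta)=\J(\theta;\theta),\qquad
F(\theta)=\E_{z\sim\D(\theta)}\nabla\ell(z;\theta).
\]
Repeated gradient descent (RGD) steps along $-F(\theta_t)$. SGD with greedy deployment (SGD-GD) steps along $-\nabla\ell(z;\theta_t)$ for one sample $z\sim\D(\theta_t)$ \citep{mendler}. For non-convex losses these methods seek the following solution.

\begin{definition}[$\delta$-SPS solution \citep{liwai}]
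A model $\theta$ is $\delta$-stationary performatively stable if $\|F(\theta)\|^2\le\delta$. It is an exact SPS solution if $F(\theta)=0$.
\end{definition}

\citet{liwai} proved that SGD-GD converges up to an error neighborhood that depends on the gradient variance and on the sensitivity $\epsilon$ of $\D$. \citet{xie} proposed the variance-reduced method SPRINT-SVRG for finite populations, whose neighborhood $\cO(\epsilon^2+\epsilon^4)$ does not involve the variance. They left open whether the neighborhood can be eliminated, possibly by adapting SARAH or SPIDER.

Sensitivity cannot decide this question for a given population. A strong response may be harmless, and a weak one may not be. We therefore ask a finer question.

\begin{tcolorbox}
\textbf{(Q)}: Given the way a particular population responds, (i) what is the smallest error neighborhood that an efficient non-convex learner can guarantee, and (ii) how much can variance reduction lower the cost of reaching it?
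\end{tcolorbox}

Our answers are in terms of the \emph{circulation}
\begin{equation}\label{eq:kappa}
\kappa=\sup_{\Gamma\text{ closed}}\ \frac1{|\Gamma|}\int_\Gamma F ,
\end{equation}
where $\int_\Gamma F$ is the line integral and $|\Gamma|>0$ is the length. All paths are piecewise $C^1$.

\begin{itemize}
\item \textbf{Retraining reaches $\kappa$.} With any positive weight decay, the error neighborhoods of RGD, SGD-GD and SPRINT-SVRG are at most $\kappa^2+o(1)$ as the step size decreases (Theorem~\ref{thm:upper}). None of them needs a model of the response. The circulation can be zero at arbitrarily large sensitivity.
\item \textbf{No efficient algorithm passes $\kappa$, for any response.} Our main result takes an arbitrary PP problem and an arbitrary $\eta<\kappa$. It adds a smooth loss term that does not depend on the data, with parameters that the population never sees. Reaching $\|F\|\le\eta$ then takes exponentially many queries (Theorem~\ref{thm:lower}). So the neighborhood can be eliminated for all such terms if and only if $F$ is a gradient field.
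\item \textbf{The optimal cost.} For $n$ units, accuracy $\kappa+\xi$ costs $\widetilde\Theta(\min\{n\xi^{-2},\xi^{-3}\})$ observations (Theorem~\ref{thm:cost}). For $\xi\le1/n$, full-batch retraining is optimal up to a constant factor.
\end{itemize}

Sec.~\ref{sec:related} discusses earlier work and Sec.~\ref{sec:prelim} fixes the setting. Sec.~\ref{sec:circ} gives the basic properties of the circulation, and Sec.~\ref{sec:main} presents the main results. Sec.~\ref{sec:examples} treats three response models and Sec.~\ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{Related work}\label{sec:related}

\textbf{1) Finding stable solutions.} For strongly convex losses and weak feedback, retraining converges to a unique stable model \citep{perdomo,mendler}. The non-convex guarantees closest to ours are those of \citet{liwai} and \citet{xie}, compared in Table~\ref{tab}. Some participation dynamics are known to have a potential \citep{dean}. \citet{farina} obtain stability for arbitrary responses from no-regret learning by allowing mixtures of models. We seek a single model.

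\textbf{2) Hardness of stability.} \citet{anagnostides} prove PPAD-hardness and an exponential query bound just beyond the contraction threshold of the strongly convex theory. Their reductions encode a hard high-dimensional problem in a specially chosen distribution map. In Theorem~\ref{thm:lower} the map is arbitrary, fixed and known, it may depend on only two coordinates, and the accuracy threshold is exact. We use the hidden path of \citet{hpv}, with well-separated vertices as in \citet{rubinstein}. The new difficulty is that we may only add a gradient field to the given response.

\textbf{3) Approximate potentials.} Dynamics close to a potential converge to a neighborhood of equilibrium. This principle underlies near-potential games \citep{candogan} and biased SGD \citep{ajalloeian}, and our upper bounds are an instance of it. \citet{shyam} give lower bounds for a worst-case biased oracle, where the goal is stationarity of the underlying objective. The duality in Lemma~\ref{lem:basic}(b) is a form of the min-max formula for Ma\~n\'e's critical value \citep{cipp}.

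\textbf{4) Variance reduction.} Recursive estimators \citep{sarah,spider} solve static finite sums to accuracy $\xi$ with $\cO(n+\sqrt n\,\xi^{-2})$ gradient calls. The upper bound in Theorem~\ref{thm:cost} arranges such an estimator on a binary tree, as \citet{arora} did for private optimization. The lower bound adapts the chain of \citet{carmon} and the rarely revealed links of \citet{arjevani}.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Literature}&\textbf{Method}&\textbf{Error neighborhood}&\textbf{Matching lower bound}\\
\midrule
\citet{liwai}&SGD-GD&$\cO(\sigma\epsilon+\epsilon^2)$&none\\
\citet{liwai}&lazy deployment&$\cO(\epsilon^2)$&none\\
\citet{xie}&SPRINT-SVRG&$\cO(\epsilon^2+\epsilon^4)$&none\\
This work&RGD, SGD-GD, SPRINT-SVRG&$\kappa^2\le L_1^2\epsilon^2$&for every response\\
\bottomrule
\end{tabular}
\caption{Guarantees on $\|F\|^2$ for non-convex PP. The last row is the small-step limit and assumes $\Delta<\infty$ (Sec.~\ref{sec:circ}), which any positive weight decay ensures.}\label{tab}
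\end{table}

\section{Preliminaries}\label{sec:prelim}

Norms are Euclidean or operator norms, all risks are finite, and our algorithms start at $\theta_0=0$. The first two assumptions are those of \citet{xie} and hold throughout.

\begin{assumption}[Regularity of the loss]\label{as:loss}
The gradient $\nabla\ell(z;\theta)$ is $L$-Lipschitz in $\theta$ and $L_0$-Lipschitz in $z$. The loss is $L_1$-Lipschitz in $z$ and bounded below.
\end{assumption}

\begin{assumption}[$\epsilon$-sensitivity]\label{as:sens}
$W_1(\D(\theta),\D(\theta'))\le\epsilon\|\theta-\theta'\|$ for all $\theta,\theta'$.
\end{assumption}

Coupling $\D(\theta)$ with $\D(\theta')$ shows that $F$ is $\Lambda$-Lipschitz, where $\Lambda=L+L_0\epsilon$, and that $\J$ is $L_1\epsilon$-Lipschitz in its second argument. The next assumption is used only for SGD-GD and in Theorem~\ref{thm:cost}.

\begin{assumption}[Variance]\label{as:var}
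$\E_{z\sim\D(\theta)}\|\nabla\ell(z;\theta)-F(\theta)\|^2\le\sigma^2$ for all $\theta$.
\end{assumption}

SPRINT-SVRG works in epochs of $m$ steps. At the first point $\widetilde\theta$ of an epoch it computes $F(\widetilde\theta)$. It then uses the gradient estimates $\nabla\ell(z;\theta_t)-\nabla\ell(z;\widetilde\theta)+F(\widetilde\theta)$ with $z\sim\D(\theta_t)$.

\section{The circulation of a performative problem}\label{sec:circ}

Besides $\kappa$ we need an analogue of the initial optimality gap. Let
\begin{equation}\label{eq:gap}
\Delta=\sup\Big\{-\int_\Gamma F-\kappa|\Gamma|\ :\ \Gamma\text{ is a path starting at }0\Big\}.
\end{equation}

\begin{lemma}\label{lem:basic}
(a) $0\le\kappa\le L_1\epsilon$, and $\kappa=0$ if and only if $F$ is a gradient field.

(b) $\kappa=\inf_{U\in C^\infty}\sup_\theta\|F(\theta)-\nabla U(\theta)\|$.

(c) If $\V(\theta)\ge\ell^\star+\frac\mu2\|\theta\|^2$ for some $\mu>0$, then $\Delta\le\V(0)-\ell^\star+2L_1^2\epsilon^2/\mu$. If $F=\nabla U$, then $\Delta=U(0)-\inf U$.
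\end{lemma}

Some condition like $\Delta<\infty$ is necessary. For $\ell(z;\theta)=\sin(\theta-z)$ and $z=\theta$ we have $F\equiv1$, although $\kappa=0$.

A query lower bound needs a family of problems. To address (Q), we fix everything that involves the population and vary only the non-performative part of the objective.

\begin{definition}[Static extension]
Let $(\ell,\D)$ be a PP problem with parameter $u\in\R^k$ and mean retraining gradient $g(u)$. Its static extension by a smooth function $h(u,w)$ has parameter $\theta=(u,w)$, loss $\ell(z;u)+h(u,w)$ and distribution map $\D(u)$. The extension is \emph{$C$-regular} if $\nabla h$ is $C$-Lipschitz, $h(0)\le C$ and $h(\theta)\ge\frac12\|\theta\|^2$.
\end{definition}

The term $h$ may be a regularizer, or the risk on data that do not react. An extension has $F=(g,0)+\nabla h$ and the same $L_0,L_1,\epsilon,\sigma$. It also has the same $\kappa$, because $\nabla h$ integrates to zero on closed curves and projecting a curve to $\R^k$ does not lengthen it. On $C$-regular extensions, $\Lambda$ and $\Delta$ are bounded independently of the dimension of $w$.

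\section{Convergence analysis and matching lower bounds}\label{sec:main}

\paragraph{Overview of the proof.} We first apply \eqref{eq:gap} to the polygon traced by an algorithm, which gives the upper bounds. For the converse, we build a static landscape whose gradient is small only near an exponentially long hidden curve. We then wind this curve around a nearly optimal loop in \eqref{eq:kappa}. The response supplies a force of almost $\kappa$ along the curve, and this removes every approximate solution except those at the far end.

\medskip\noindent\textbf{Step 1: Bound the work along the iterates.}

\begin{lemma}[Normalized steps]\label{lem:norm}
Let $\theta_{t+1}=\theta_t-r\,v_t/\|v_t\|$ for arbitrary vectors $v_t$, with any unit vector as the direction if $v_t=0$. Then
\[
\frac1T\sum_{t<T}\|F(\theta_t)\|\le\kappa+\frac{\Lambda r}2+\frac{\Delta}{rT}+\frac2T\sum_{t<T}\|v_t-F(\theta_t)\|.
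\]
\end{lemma}

Take $v_t=F(\theta_t)$ and $r=\xi/\Lambda$. This normalized RGD finds a point with $\|F\|\le\kappa+\xi$ once $T\ge2\Lambda\Delta/\xi^2$. The standard methods have the same limit.

\begin{theorem}[Retraining reaches the circulation]\label{thm:upper}
Run RGD, SGD-GD or SPRINT-SVRG for $T=Sm$ steps of size $\gamma$, where $\Lambda m\gamma\le1/12$. Then
\[
\Big(\frac1S\sum_{s<S}\E\|F(\theta_{sm})\|^2\Big)^{1/2}\le(1+14\Lambda m\gamma)\,\kappa+\sqrt{\frac{8\Delta}{\gamma T}}+\frac{12\sigma}{\sqrt m}.
\]
For RGD and SPRINT-SVRG the last term is absent and Assumption~\ref{as:var} is not needed.
\end{theorem}

For SGD-GD, $m$ only selects which iterates are reported. With $\gamma\asymp T^{-3/5}$ and $m\asymp T^{2/5}$, the right side is $\kappa+\cO(T^{-1/5})$. Thus the variance affects its rate but not its limiting bound.

\medskip\noindent\textbf{Step 2: Construct a static landscape.}
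Let $N\ge8$. Call unit vectors $v_5,\dots,v_N\in\{0\}\times\R^d$ \emph{spread} if $|\ip{v_i}{v_j}|\le0.01$ for $i\ne j$. The next lemma digs a valley $a$ along a curve that visits these directions in order. The function $t$ is the position along the curve, and $\mu_+$ and $\mu_-$ mark the floor and the rim of the valley.

\begin{lemma}\label{lem:land}
There are absolute constants $C_1,r_0>0$ with the following property. Each spread family determines smooth functions $a,\mu_+,\mu_-$ on $\R^{1+d}$, and a smooth function $t$ on a neighborhood of the supports of $\mu_\pm$, such that:

(i) $\mu_\pm\ge0$ and $\mu_++\mu_-\le1$. The functions $a-\frac12\|w\|^2$ and $\mu_\pm$ vanish for $\|w\|\ge8$. These functions, their first two derivatives, and the first two derivatives of $t$ are bounded by $C_1$.

(ii) If $\|\nabla a(w)\|<r_0$, then either
\begin{equation}\label{eq:end}
\|w\|\le8\quad\text{and}\quad\ip{w}{v_j}\ge0.4\ \text{ for some }j\ge N-2,
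\end{equation}
or there are a sign $\pm$ and a vector $e$ with $\|e\|\le C_1$, $\mu_\pm(w)=1$, $\partial_et(w)=\pm1$ and $\partial_ea(w)\le0$.

(iii) If $4\le i\le N-4$ and $\ip{w}{v_j}<0.3$ for all $j>i$, then near $w$ the four functions agree with those determined by $v_5,\dots,v_{i+4}$.
\end{lemma}

\noindent\textbf{Step 3: Couple the landscape to the response.}
We tie $u$ to a loop of nearly maximal circulation. The loop is traversed forwards on the floor and backwards on the rim, so by (ii) the slope of $a$ never opposes the force of the response.

\begin{lemma}\label{lem:couple}
For every PP problem and every $0\le\eta<\kappa$ there is a constant $C$, independent of $d$ and $N$, such that each spread family determines a $C$-regular extension with the following properties. It has an exact SPS solution of norm at most $C$. Every point with $\|F(u,w)\|\le\eta$ satisfies \eqref{eq:end}. The value $h(u,w)$ depends on the family only through $a(w)$, $\mu_\pm(w)$ and $t(w)$.
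\end{lemma}

In the next theorem the algorithm knows $\ell$ and $\D$ and has unlimited computing power. A query returns $h$ and all its derivatives at a chosen point. This covers any use of deployments, samples and gradient snapshots.

\begin{theorem}[No efficient algorithm passes the circulation]\label{thm:lower}
For every PP problem and every $0\le\eta<\kappa$ there is a constant $C$ such that the following holds for all sufficiently large $d$. For every randomized algorithm making at most $e^{d/50000}$ queries, there is a $C$-regular static extension with $d+1$ extra parameters on which its output $\widehat\theta$ satisfies
\[
\Pr\big[\|F(\widehat\theta)\|\le\eta\big]\le e^{-d/2000}.
\]
This extension has an exact SPS solution of norm at most $C$.
\end{theorem}

Together with Lemma~\ref{lem:norm}, this answers (Q)(i).

\begin{corollary}[The threshold]
Fix a PP problem. If $\delta>\kappa^2$, then for every $C$, normalized RGD finds a $\delta$-SPS solution of every $C$-regular extension in a number of steps independent of the dimension. If $\delta<\kappa^2$, then for some $C$ every algorithm needs exponentially many queries in the dimension.
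\end{corollary}

Both performativity and the added term are needed for the hardness. If the distribution is frozen, gradient descent reaches any accuracy $\xi$ on the hard instances in $\cO(\xi^{-2})$ steps. The performative part, for its share, is a known problem of fixed dimension.

\paragraph{IFO complexity.} We turn to (Q)(ii) in the finite-population model of \citet{xie}, where $\D(\theta)$ is uniform on $z_1(\theta),\dots,z_n(\theta)$. An \emph{observation} returns $z_i(\theta)$ for a chosen unit $i$ and model $\theta$. We impose sensitivity unit by unit:
\begin{equation}\label{eq:unit}
\frac1n\sum_{i=1}^n\|z_i(\theta)-z_i(\theta')\|\le\epsilon\|\theta-\theta'\|.
\end{equation}
This implies Assumption~\ref{as:sens}, so the lower bound below also holds in their model.

\begin{theorem}[Optimal cost]\label{thm:cost}
Fix positive $L,L_0,L_1,\epsilon,\sigma,\bar\Delta$. Consider all $n$-unit problems, in any dimension, that satisfy Assumptions~\ref{as:loss} and~\ref{as:var}, \eqref{eq:unit} and $\Delta\le\bar\Delta$. Let $\mathcal N(n,\xi)$ be the least number of observations with which an algorithm that knows $\ell$ can guarantee $\E\|F(\widehat\theta)\|\le\kappa+\xi$. There are $c,C,\xi_0>0$, depending only on the fixed constants, such that for all $n\ge1$ and $0<\xi\le\xi_0$,
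\[
\frac{c}{\xi^2}\min\Big\{n,\frac1\xi\Big\}\ \le\ \mathcal N(n,\xi)\ \le\ \frac{C}{\xi^2}\min\Big\{n,\frac{\log^2(1/\xi)}\xi\Big\}.
\]
The lower bound holds already for $\kappa=0$.
\end{theorem}

Our algorithms evaluate one gradient per observation, and an incremental first-order oracle (IFO) call uses at most one new observation. So the same bounds hold for IFO complexity. In particular, for $1\ll n\ll\xi^{-2}$, no adaptation of SARAH or SPIDER reaches $\kappa+\xi$ at the static rate $n+\sqrt n\,\xi^{-2}$.

\section{Examples}\label{sec:examples}

\textbf{Retention.} The image experiments of \citet{xie} give class $c$ a share proportional to $e^{-\alpha\ell_c(\theta)}$, where $\ell_c$ is its mean loss. For this distribution map $F=\nabla(-\alpha^{-1}\log\sum_ce^{-\alpha\ell_c})$, the gradient of a tilted risk \citep{term}. Hence $\kappa=0$ for every $\alpha>0$, and $\Delta<\infty$ even without weight decay. By Theorem~\ref{thm:upper}, SPRINT-SVRG converges at rate $\cO(1/T)$ with no error neighborhood.

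\textbf{Strategic response.} Their tabular experiments move a feature $x$ by $\alpha$ times the gradient of the score. Take a bounded scalar feature, the score $\theta_1+bx$ with $b=\tanh\theta_2$, and the logistic loss $\varphi$ of the score. With $b'=1-b^2$ we get $F=\E[\varphi'\cdot(1,\,b'(x+\alpha b))]$, where $\varphi'$ is evaluated at $\theta_1+bx+\alpha b^2$. Thus $\partial_2F_1-\partial_1F_2=\alpha bb'\,\E\varphi''$, which is nonzero for $b\ne0$. So $\kappa>0$ for every $\alpha>0$, and Theorem~\ref{thm:lower} applies.

\textbf{Spillovers.} Let the predictions be $p(\theta)=\theta/\sqrt{1+\|\theta\|^2}$, the loss $\frac12\|p(\theta)-z\|^2$, and the outcomes $z=z_0+Ap(\theta)$ with $z_0$ bounded. Put $S=(A-A^\top)/2$. Then $F$ is a gradient field minus $S\theta/(1+\|\theta\|^2)$. The last field has norm at most $\|S\|/2$. On the unit circle of a leading invariant plane of $S$, it is tangent and has exactly this norm. Therefore $\kappa=\frac14\|A-A^\top\|$. Self-fulfilling effects and reciprocal spillovers contribute nothing, whatever their strength.

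\section{Conclusion and future work}\label{sec:conclusion}

For every response, $\kappa^2$ is the threshold for efficient guarantees that hold uniformly over the static part of the loss, and ordinary retraining approaches it. Variance reduction cannot move this threshold, and at high accuracy it cannot improve on full batches either.

Several questions remain. Theorem~\ref{thm:lower} is a worst-case query bound over static terms, and its constant $C$ grows as $\eta$ approaches $\kappa$. Particular architectures, or a fixed smoothness budget, may permit smaller errors. Theorem~\ref{thm:cost} leaves a logarithmic gap, and it does not exclude faster methods for coarser targets such as $L_1\epsilon+\xi$.

\appendix

\section{Proof of Lemma~\ref{lem:basic}}

Smoothness of $\J$ in its first argument and Lipschitzness in its second give
\[
|\V(\theta')-\V(\theta)-\ip{F(\theta)}{\theta'-\theta}|\le\tfrac L2\|\theta'-\theta\|^2+L_1\epsilon\|\theta'-\theta\|.
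\]
Summing over finer and finer partitions of a path $\Gamma$ from $\theta$ to $\theta'$ yields
\begin{equation}\label{eq:V}
\Big|\V(\theta')-\V(\theta)-\int_\Gamma F\Big|\le L_1\epsilon|\Gamma|.
\end{equation}

(a) On closed paths, \eqref{eq:V} gives $\kappa\le L_1\epsilon$. Reversing a path changes the sign of its integral. So $\kappa\ge0$, with equality exactly when all integrals over closed paths vanish, that is, when $F$ is a gradient.

(c) Let $\Gamma$ run from $0$ to $\theta$, and let $\Sigma$ be the segment with the same endpoints. By \eqref{eq:kappa},
\begin{equation}\label{eq:close}
\int_\Gamma F+\kappa|\Gamma|\ge\int_\Sigma F-\kappa\|\theta\|.
\end{equation}
With \eqref{eq:V} this gives $-\int_\Gamma F-\kappa|\Gamma|\le\V(0)-\ell^\star-\frac\mu2\|\theta\|^2+2L_1\epsilon\|\theta\|$. Maximize over $\|\theta\|$. The claim for $F=\nabla U$ is immediate.

(b) For closed $\Gamma$ we have $\int_\Gamma F=\int_\Gamma(F-\nabla U)$, so $\kappa$ is at most the infimum. Conversely, let $U(\theta)$ be the infimum of $\int_\Gamma F+\kappa|\Gamma|$ over paths from $0$ to $\theta$. It is finite by \eqref{eq:close}. Appending a segment shows that
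\[
U(\theta')-U(\theta)\le\int_{[\theta,\theta']}F+\kappa\|\theta'-\theta\|,
\]
so $U$ is continuous. The same inequality holds for the convolutions $U_\tau,F_\tau$ with a mollifier of radius $\tau$. Letting $\theta'\to\theta$ gives $\|\nabla U_\tau-F_\tau\|\le\kappa$, and hence $\|\nabla U_\tau-F\|\le\kappa+\Lambda\tau$. \qed

\section{Proofs of Lemma~\ref{lem:norm} and Theorem~\ref{thm:upper}}

Let $x_0=0$ and $x_{s+1}=x_s-p_s$. Since $F$ is $\Lambda$-Lipschitz, applying \eqref{eq:gap} to this polygon gives
\begin{equation}\label{eq:work}
\sum_s\Big(\ip{F(x_s)}{p_s}-\frac\Lambda2\|p_s\|^2-\kappa\|p_s\|\Big)\le\Delta.
\end{equation}
Lemma~\ref{lem:norm} follows because $\ip{F}{v/\|v\|}\ge\|F\|-2\|v-F\|$.

For Theorem~\ref{thm:upper}, put $\tau=m\gamma$ and $x_s=\theta_{sm}$. Define $\bar v_s=(x_s-x_{s+1})/\tau$ and $e_s=\bar v_s-F(x_s)$. Within block $s$, each of the three methods uses a gradient estimate $F(x_s)+b_t+\nu_t$ with $\|b_t\|\le\Lambda\|\theta_t-x_s\|$. For SGD-GD the $\nu_t$ are martingale differences with conditional variance at most $\sigma^2$. For the other methods $\nu_t=0$, and we set $\sigma=0$.

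Condition on the start of the block, and let $D$ be the largest $L^2$ norm of $\theta_t-x_s$ in the block. Then $D\le\tau(\|F(x_s)\|+\Lambda D+\sigma/\sqrt m)$, so $D\le2\tau(\|F(x_s)\|+\sigma/\sqrt m)$. The $L^2$ norm of $e_s$ is at most $\Lambda D+\sigma/\sqrt m$. Writing $[X]=(\frac1S\sum_s\E\|X_s\|^2)^{1/2}$ and $F_s=F(x_s)$, we obtain
\begin{equation}\label{eq:err}
[e]\le2\Lambda\tau[F]+2\sigma/\sqrt m.
\end{equation}
Now use \eqref{eq:work} with $p_s=\tau\bar v_s$, take expectations, and apply Cauchy--Schwarz:
\[
(1-\Lambda\tau/2)[\bar v]^2\le(\kappa+[e])[\bar v]+\Delta/(\gamma T).
\]
Solving this quadratic inequality, with $(1-\Lambda\tau/2)^{-1}\le1+\Lambda\tau\le2$, gives
\[
[F]\le[\bar v]+[e]\le(1+\Lambda\tau)\kappa+3[e]+\sqrt{2\Delta/(\gamma T)}.
\]
Insert \eqref{eq:err} and divide by $1-6\Lambda\tau\ge\frac12$. The theorem follows since $(1+x)/(1-6x)\le1+14x$ for $0\le x\le1/12$. \qed

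\section{Proof of Lemma~\ref{lem:land}}

\paragraph{The curve.} Fix a smooth even $\beta:\R\to[0,1]$ that vanishes outside $(-2,2)$, is nonincreasing on $[0,\infty)$, and has $\beta'\le-\frac12$ on $[\frac14,\frac32]$. Then $\beta\ge\frac12$ on $[-\frac12,\frac12]$. Fix a smooth $R$ with $0\le R'\le1$, $R(t)=t$ for $t\le6$, and $R(t)=7$ for $t\ge8$. Let $e_0$ be the first basis vector of $\R^{1+d}$. For $t\le N$ put
\[
b(t)=\sum_{j=5}^N\beta(t-j)v_j,\qquad
c(t)=\begin{cases}te_0,&t\le3,\\ \sqrt{R(t)^2-\|b(t)\|^2}\;e_0+b(t),&t>3.\end{cases}
\]
At most four terms of $b(t)$ are nonzero, and $b(t)=0$ for $t\le3$. If $y$ has at most eight nonzero entries, then $\|\sum_jy_jv_j\|^2$ lies between $0.93\|y\|^2$ and $1.07\|y\|^2$. Hence $\|b\|^2<5$ and the square root is at least $2$. So $c$ is smooth, $\|c\|^2=R^2$, and $c',c'',c'''$ are bounded by an absolute constant $C_0$. Moreover,
\begin{equation}\label{eq:detect}
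\ip{c(t)}{v_j}\ge0.47\qquad\text{if }|t-j|\le\tfrac12\text{ and }5\le j\le N.
\end{equation}
We claim that for $t<t'\le N$,
\begin{equation}\label{eq:colip}
\|c(t')-c(t)\|\ge\tfrac25\min\{t'-t,\tfrac14\}.
\end{equation}
For $t<0$, compare the $e_0$ coordinates. For $0\le t\le5.25$, use $\|c(t')\|-\|c(t)\|=R(t')-R(t)$. For $t>5.25$, let $j=\lfloor t-\frac14\rfloor$. The coefficient of $v_j$ falls by at least $\frac12\min\{t'-t,\frac14\}$, and $b(t')-b(t)$ has at most eight nonzero coefficients. This proves \eqref{eq:colip}. In particular, $\|c'\|\ge\frac25$.

\paragraph{The tube.} Choose an absolute $r_0\le1/200$ with $(8+40C_0)C_0r_0\le2/25$. Let $r(w)$ be the distance from $w$ to the curve, and suppose $r(w)<8r_0$. By \eqref{eq:colip}, the parameters $t$ with $\|w-c(t)\|<8r_0$ span an interval of length at most $40r_0$. On this interval, the second derivative of $\frac12\|w-c(t)\|^2$ is
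\[
H=\|c'\|^2-\ip{w-c}{c''}\in\big[\tfrac12\|c'\|^2,\tfrac32\|c'\|^2\big].
\]
So the nearest parameter $t(w)$ is unique, and hence continuous. Where $t(w)<N$, it solves $\ip{w-c(t)}{c'(t)}=0$. By the implicit function theorem, $t$ and $r^2$ are smooth there, with
\[
\nabla t=c'/H,\qquad\nabla(r^2/2)=w-c(t).
\]
These two fields are orthogonal. They and their derivatives are bounded by absolute constants. The vector $e_+=Hc'/\|c'\|^2$ satisfies
\begin{equation}\label{eq:e}
\partial_{e_+}t=1,\qquad\partial_{e_+}r^2=0,\qquad\ip{w}{e_+}=\frac{H}{\|c'\|^2}RR',
\end{equation}
because $\ip{w}{c'}=\ip{c}{c'}=RR'$. The last quantity in \eqref{eq:e} lies in $[0,11]$ for $t\ge0$ and vanishes for $t\ge8$.

\paragraph{The functions.} Fix smooth nonnegative profiles as follows.
\begin{itemize}
\item $B$ is nonincreasing, constant on $[0,r_0]$, zero on $[6r_0,\infty)$, and has $B'=-9$ on $[2r_0,5r_0]$.
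\item $P$ is nonincreasing, equals $1$ on $[0,2r_0]$, and is zero on $[3r_0,\infty)$.
\item $Q\le1$ equals $1$ on $[5r_0,6r_0]$ and is zero outside $[4r_0,7r_0]$.
\item $K$ is nondecreasing, has $K'=0$ outside $[-2,9]$, and has $K'=11$ on $[-1,8]$.
\item $\chi(t)=\chi_0(t+2)\chi_0(N-1-t)$, where $\chi_0$ is nondecreasing, zero on $(-\infty,0]$ and one on $[1,\infty)$.
\end{itemize}
Define
\[
a=\tfrac12\|w\|^2-\chi(t)\big(B(r)+K(t)P(r)\big),\qquad\mu_+=\chi(t)P(r),\qquad\mu_-=\chi(t)Q(r).
\]
The terms containing $\chi$ are supported in $\{r\le7r_0,\ -2\le t\le N-1\}$, and we extend them by zero. They are smooth because $B,P,Q$ are constant near $r=0$. Their support lies in $\{\|w\|<8\}$. This proves (i).

For (ii), the following cases cover all $w$.
\begin{enumerate}
\item $r\ge6r_0$. Here $\nabla a=w$, and $\|w\|\ge r$ because $c(0)=0$. In the remaining cases $r<6r_0$.
\item $t\le3$. Here $\nabla t=e_0$ and $w-te_0$ is orthogonal to $e_0$. If $r\ge r_0$, then $\ip{\nabla a}{\nabla r}=r-\chi(B'+KP')\ge r_0$. If $r<r_0$, then $\partial_{e_0}a=t-\chi'(B+K)-\chi K'$. This is at most $t$ for $t\le-1$ and equals $t-11$ on $[-1,3]$, so it is at most $-1$.
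\item $3<t\le N-2$ and $2r_0\le r\le5r_0$. Here $\ip{\nabla a}{\nabla r}\ge9-\|w\|\ge1$.
\item $3<t\le N-2$ and $r<2r_0$. Here $\mu_+=1$, and \eqref{eq:e} gives $\partial_{e_+}a=\ip{w}{e_+}-K'\le0$. Take $e=e_+$.
\item $3<t\le N-2$ and $5r_0<r<6r_0$. Here $\mu_-=1$ and $\partial_{e_+}a=\ip{w}{e_+}\ge0$. Take $e=-e_+$.
\item $t>N-2$. Then \eqref{eq:detect} and $8r_0\le0.04$ give \eqref{eq:end}.
\end{enumerate}
In cases 1--3 we have $\|\nabla a\|\ge r_0$, which proves (ii).

The hypothesis of (iii) also holds at all $w'$ near $w$. By \eqref{eq:detect}, on either the full or the shortened curve, every point within $8r_0$ of such a $w'$ has parameter $t<i+\frac12$. For these parameters the two curves agree, and so do the two cutoffs $\chi$. \qed

\section{Proof of Lemma~\ref{lem:couple}}

Let $g$ be the $\Lambda$-Lipschitz mean retraining gradient of the given problem. Fix $\eta<\kappa_1<\kappa_2<\kappa$.

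\paragraph{The loop.} There is a closed curve $\Gamma$ in $\R^k$ with $\int_\Gamma g<-\kappa_2|\Gamma|$. Parametrize it periodically by arclength and mollify slightly. This gives a smooth periodic $\omega:\R\to\R^k$ with $\|\omega'\|\le1$, such that $\ip{g(\omega)}{\omega'}$ has mean $\bar m<-\kappa_2$. Approximate $\bar m-\ip{g(\omega)}{\omega'}$ uniformly by a smooth periodic function of mean zero, and let $\psi$ be a primitive of that function. Then $\psi$ is periodic and
\begin{equation}\label{eq:loop}
\ip{g(\omega(s))}{\omega'(s)}+\psi'(s)\le-\kappa_2\qquad\text{for all }s.
\end{equation}
Choose $\Omega>0$ with $\kappa_1\Omega/(\Omega+C_1)>\eta$, and set
\[
f(w)=\mu_+\,\omega(\Omega t)+\mu_-\,\omega(-\Omega t),\qquad
\phi(w)=\mu_+\,\psi(\Omega t)+\mu_-\,\psi(-\Omega t).
\]
By periodicity and Lemma~\ref{lem:land}(i), $f$, $\phi$ and their first two derivatives are bounded independently of $d$ and $N$. Also $\|f\|\le R_0:=\max\|\omega\|$.

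\paragraph{The static term.} Let $\pi:\R^k\to\R^k$ be smooth, bounded and $1$-Lipschitz, with bounded second derivative, and equal to the identity on the ball of radius $R_1=2R_0+1$. A radial map with a concave, eventually constant profile will do. Let $G$ be the maximum of $\|g\|$ on that ball. Choose $M$ and $A\ge1$, independently of $d$ and $N$, such that
\[
\frac M2>\Lambda+G+\eta+1,\qquad\frac{\Lambda(\eta+G)}M\le\kappa_2-\kappa_1,\qquad
Ar_0>\eta+\sup_w\big((\eta+G)\|Df\|+\|\nabla\phi\|\big).
\]
Define
\[
h(u,w)=\tfrac M2\|u\|^2-M\ip{\pi(u)}{f(w)}+\tfrac M2\|f(w)\|^2+\phi(w)+A\,a(w)+C_2.
\]
This is $\frac M2\|u\|^2+\frac A2\|w\|^2$ plus a function that is uniformly bounded together with its first two derivatives. So for suitable constants $C_2$ and $C$ the extension is $C$-regular. Also $\ip{F(\theta)}{\theta}\ge\|\theta\|^2-\cO(\|\theta\|)$, which is positive on the sphere of radius $C$ if $C$ is large. By Brouwer's theorem, $F$ has a zero inside this sphere.

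\paragraph{Location of approximate solutions.} Write $F=(F_u,F_w)$ and suppose $\|F(u,w)\|\le\eta$. If $\|u\|\ge R_1$, then
\[
\|F_u\|\ge M(\|u\|-R_0)-G-\Lambda\|u\|\ge(M/2-\Lambda)\|u\|-G>\eta.
\]
So $\|u\|<R_1$, where the first three terms of $h$ equal $\frac M2\|u-f\|^2$. Thus
\begin{equation}\label{eq:FuFw}
F_u=g(u)+M(u-f),\qquad F_w+Df^\top F_u=Df^\top g(u)+\nabla\phi+A\nabla a.
\end{equation}
The first identity gives $\|u-f\|\le(\eta+G)/M$, and hence $\|g(u)-g(f)\|\le\kappa_2-\kappa_1$. The second identity and the choice of $A$ give $\|\nabla a\|<r_0$.

Suppose \eqref{eq:end} fails. Take the sign and the vector $e$ from Lemma~\ref{lem:land}(ii), and put $s=\pm\Omega t(w)$. At $w$, one of $\mu_+,\mu_-$ equals $1$ and the other equals $0$. Both values are extreme, so both gradients vanish. Therefore $f=\omega(s)$, $Df\,e=\Omega\omega'(s)$ and $\partial_e\phi=\Omega\psi'(s)$. Test $F$ against $y=(Df\,e,\,e)$, which has $\|y\|\le\Omega+C_1$. By \eqref{eq:FuFw} and \eqref{eq:loop},
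\[
\ip{F}{y}=\Omega\big(\ip{g(u)}{\omega'(s)}+\psi'(s)\big)+A\,\partial_ea\le-\Omega\kappa_1.
\]
Hence $\|F\|\ge\kappa_1\Omega/(\Omega+C_1)>\eta$, a contradiction. \qed

\section{Proof of Theorem~\ref{thm:lower}}

We may assume that the algorithm makes exactly $q=\lfloor e^{d/50000}\rfloor$ queries. Regard its output as query $q+1$, and put $N=4q+8$. Draw $v_5,\dots,v_N$ independently and uniformly from $\{0\}\times\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, they fail to be spread with probability at most $N^2e^{-d/20000}$, which is at most $\frac12$ for large $d$.

Consider a simulated run in which query $i$ is answered from the extension determined by $v_5,\dots,v_{4i+4}$. If those vectors are not spread, a fixed answer is returned. In this run the $i$th query $(u_i,w_i)$ is independent of all $v_j$ with $j>4i$. Call the run \emph{lucky} if $\|w_i\|\le8$ and $\ip{w_i}{v_j}\ge0.3$ for some $i\le q+1$ and $j>4i$. By Hoeffding's inequality again, this has probability at most $N^2e^{-0.09d/128}\le N^2e^{-d/1500}$.

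Suppose the vectors are spread and the run is not lucky. By Lemma~\ref{lem:land}(i) and (iii) and the last claim of Lemma~\ref{lem:couple}, every simulated answer is also the answer of the full extension. By induction, the real run equals the simulated one. Since $N-2>4(q+1)$, the output violates \eqref{eq:end}, so $\|F(\widehat\theta)\|>\eta$.

Conditional on the vectors being spread, the success probability is therefore at most $2N^2e^{-d/1500}\le e^{-d/2000}$ for large $d$. By averaging, this bound holds for some fixed spread family. \qed

\section{Proof of Theorem~\ref{thm:cost}}

\paragraph{Upper bound.} Apply Lemma~\ref{lem:norm} with $r=\xi/(2\Lambda)$ and $T=\lceil8\Lambda\bar\Delta/\xi^2\rceil$, and output a uniformly random iterate. It suffices to ensure $\E\|v_t-F(\theta_t)\|^2\le\xi^2/16$ for every $t$. Full batches do this with $nT$ observations.

For the other bound, put $F_i(\theta)=\nabla\ell(z_i(\theta);\theta)$. The function $\ell(z;\cdot)-\ell(z';\cdot)$ is $2L$-smooth and bounded in absolute value by $L_1\|z-z'\|$. A gradient step of size $1/(2L)$ lowers it by at least its squared gradient norm divided by $4L$. Hence
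\[
\|\nabla\ell(z;\theta)-\nabla\ell(z';\theta)\|^2\le8LL_1\|z-z'\|.
\]
With \eqref{eq:unit} this gives
\begin{equation}\label{eq:holder}
\frac1n\sum_i\|F_i(\theta)-F_i(\theta')\|^2\le2L^2\|\theta-\theta'\|^2+16LL_1\epsilon\|\theta-\theta'\|.
\end{equation}
Let $J=\lceil\log_2(1/\xi)\rceil$, and let $b$ be an integer chosen below. All units are sampled independently and uniformly.
\begin{itemize}
\item If $2^J$ divides $t$, let $v_t$ be the average of $F_i(\theta_t)$ over $\lceil32\sigma^2/\xi^2\rceil$ units.
\item Otherwise $t$ is an odd multiple of $2^l$ for some $l<J$. Let $v_t$ be $v_{t-2^l}$ plus the average of $F_i(\theta_t)-F_i(\theta_{t-2^l})$ over $2^lb$ units.
\end{itemize}
The error $v_t-F(\theta_t)$ is a sum of martingale differences: one sampling error of the first kind and at most $J$ of the second. We have $\|\theta_t-\theta_{t-2^l}\|\le2^lr=\cO(1)$, so by \eqref{eq:holder} each error of the second kind has second moment $\cO(\xi/b)$. The total is at most $\xi^2/32+\cO(J\xi/b)$, so some $b=\cO(J/\xi)$ suffices. Each level $l$ uses at most $2Tb$ observations, and the steps of the first kind use $\cO(\xi^{-3})$. The sum is $\cO(J^2\xi^{-3})$.

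\paragraph{Lower bound: the instance.} We construct problems whose constants are bounded by an absolute $C$. Rescaling $z$ and then multiplying the loss by a small number meets any prescribed positive constants, and changes $\xi$ only by a constant factor.

Let $\pi$ be a smooth radial $1$-Lipschitz map that is the identity on the ball of radius $2$, has norm at most $3$, and has second derivative bounded by an absolute constant. For $\|z\|\le1$ put
\[
\ell(z;\theta)=\tfrac12\|\theta\|^2-\ip{z}{\pi(\theta)}.
\]
Assumptions~\ref{as:loss} and~\ref{as:var} hold with absolute constants. Let $s=2\xi$, $T=\lfloor c^2/\xi^2\rfloor$ and $m=\min\{n,\lfloor c/\xi\rfloor\}$ for a small absolute $c$. Split the population into $m$ classes of size at least $n/(2m)$, and let $S_1,\dots,S_T$ be independent uniformly random classes. Let $\theta\in(\R^{d})^T$, and let $v_j$ be an independent uniform element of $\{\pm d^{-1/2}\}^d$ placed in block $j$. The $v_j$ are orthonormal.

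Take smooth nonnegative nondecreasing $p,q$ with compactly supported derivatives, such that $p=0$ on $(-\infty,\frac12]$, $p=1$ on $[1,\infty)$, and $q'=2$ on $[-1,1]$. For $y\in\R^T$, with $y_0=1$, define
\[
\Psi_j(y)=p(y_{j-1})q(y_j),\qquad\Psi=\sum_{j=1}^T\Psi_j,\qquad
\Theta_j(y)=\min\Big\{1,\big(2-4\max_{l\ge j}y_l\big)_+\Big\},
\]
\[
G_i(y)=\nabla\Psi(y)+\sum_{j=1}^T\Big(\frac n{|S_j|}\mathbf 1\{i\in S_j\}-1\Big)\Theta_j(y)\nabla\Psi_j(y).
\]
Unit $i$ responds with $z_i(\theta)=s\sum_jG_i(y)_j\,v_j$, where $y_j=\ip{v_j}{\pi(\theta)}/s$.

The Hessian of $\Psi$ is tridiagonal with bounded entries, and each $\Theta_j\nabla\Psi_j$ is bounded and Lipschitz. If $\Theta_j\nabla\Psi_j\ne0$, then $y_{j-1}>\frac12$ and $y_l<\frac12$ for all $l\ge j$. This happens for at most one $j$ at each $y$. The coefficients in parentheses have average absolute value at most $2$ over $i$. Hence \eqref{eq:unit} holds with an absolute $\epsilon$. Also $\|z_i\|\le Cs(\sqrt T+m)\le1$ if $c$ is small.

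The $G_i$ average to $\nabla\Psi$, so $F$ is the gradient of $\frac12\|\theta\|^2-s^2\Psi(y)$. Thus $\kappa=0$ and $\Delta=\cO(s^2T)=\cO(1)$. We claim that
\begin{equation}\label{eq:big}
y_T<1\quad\Longrightarrow\quad\|F(\theta)\|\ge s.
\end{equation}
If $\|\theta\|\ge2$, then $\|F\|\ge1\ge s$. Otherwise let $j$ be the first index with $y_j<1$, and note that $\ip{F}{v_j}=s(y_j-\partial_j\Psi)$. We always have $\partial_j\Psi\ge0$, and $\partial_j\Psi\ge2$ if $y_j\ge-1$. In both cases $\ip{F}{v_j}\le-s$.

\paragraph{Lower bound: the interaction.} Suppose $y_l\le\frac14$ for all $l\ge j$. Then $\nabla\Psi_l=0$ for $l>j$ and $\Theta_j=1$, and the coordinates $y_j,\dots,y_T$ do not affect any earlier $\Theta_l$. If $i\notin S_j$, the term $\nabla\Psi_j$ cancels in $G_i$, so $z_i(\theta)$ is given by a formula in $\theta$ and $(v_l,S_l)_{l<j}$. If $i\in S_j$, it is given by a formula in $\theta$ and $(v_l,S_l)_{l\le j}$.

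Take an algorithm with at most $mT/40$ observations. Simulate it with a counter $j$ that starts at $1$. Answer each request $(i,\theta)$ by the formula just described, and increase $j$ whenever $i\in S_j$. Stop if $j$ exceeds $T$.

In the simulation, every requested point and the output are independent of the $v_l$ with $l\ge j$. Since $\|\pi\|\le3$, Hoeffding's inequality and a union bound show that, for $d$ large enough, all these points have $y_l\le\frac14$ for all $l\ge j$ with probability at least $0.9$. On this event the simulation agrees with the real run.

When the counter reaches $j$, the class $S_j$ is independent of the past. Until it is hit, the answers reveal only that it was missed. So the counter leaves $j$ within $m/20$ requests with probability at most $1/20$. To pass $T$ within $mT/40$ requests, this must happen for at least $T/2$ values of $j$. By Markov's inequality, that has probability at most $0.1$.

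With probability at least $0.8$, therefore, the output has $y_T\le\frac14$. By \eqref{eq:big}, $\E\|F(\widehat\theta)\|\ge1.6\,\xi$ on average over the instances, and hence on one of them. So $\mathcal N(n,\xi)>mT/40$. \qed

\end{document}
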